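# A Short Convergence Proof for the Accelerated Difference of Convex Functions Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of both convergence theorems of Phan, Le and Le Thi for the Accelerated Difference of Convex functions Algorithm (*ADCA*): the criticality of limit points and the convergence rates under a Łojasiewicz assumption. The first follows by taking a maximum in the descent inequality. The second follows from an estimate along one convergent subsequence. It needs no uniform Łojasiewicz or Lipschitz constant, and one argument serves whichever DC component is smooth. Two hypotheses of the original rate theorem are dropped. We also show by an example that, when only the first component is smooth, the Łojasiewicz property of the objective does not guarantee that the exponent in that theorem exists.

## 1 Introduction

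We consider the DC (Difference of Convex functions) program

$$\min_{x\in\mathbb R^n}\{F(x):=G(x)-H(x)\},\tag{1}$$

with $G$ and $H$ proper, lower semicontinuous and convex. The DC Algorithm (DCA) linearizes $H$ at the current point and minimizes the resulting convex function [Pham Dinh and Le Thi, 1997]. Its accelerated version *ADCA* [Phan *et al.*, 2018] linearizes at a Nesterov extrapolation, provided that this point is no worse than the worst of the last $q+1$ iterates. Theorem 1 of that paper gives critical limit points for every $q$. Its Theorem 2 gives finite, linear or sublinear convergence of the objective values for $q=0$.

Rates of this kind were obtained for the proximal algorithm in [Attouch and Bolte, 2009], for abstract descent methods in [Frankel *et al.*, 2015], and for DCA in [Le Thi *et al.*, 2018; Niu, 2022]. Nonmonotone methods are treated in [Qian and Pan, 2022; Liu *et al.*, 2026]. In these analyses the descent condition controls $\|x^{k+1}-x^k\|$. In *ADCA* it controls the distance from $x^{k+1}$ to the linearization point, so they do not apply directly. The simple proof in [Gratton and Toint, 2026] concerns a different statement, the decay of gradient norms along DCA. The closest proof known to us is therefore the original one.

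**Paper's contribution.** Firstly, we prove both theorems from elementary convex analysis. The steps that change are the following.

| Step | [Phan *et al.*, 2018] | This paper |
|---|---|---|
| Nonmonotone descent | Induction in a window, then summation | One maximum |
| Value of $F$ at limit points | Separate argument with two extra hypotheses | The closedness property already used for criticality |
| Łojasiewicz and Lipschitz constants | A cited uniformization lemma and a cover by nested balls | Local constants at one point |
| $G$ smooth or $H$ smooth | Two arguments | One argument |
| Sublinear rate | Referred to [Frankel *et al.*, 2015], which uses an integral estimate and two cases | One difference quotient |

Secondly, we examine the exponent in the rate theorem. When $G$ is the smooth component, [Phan *et al.*, 2018] defines it by a Łojasiewicz inequality for $-F$, and we prove the rates for every such exponent. That paper also asserts that such an exponent exists whenever $F$ has the Łojasiewicz property. We show that this assertion is false, and that assuming the property for $-F$ repairs it. An assumption on $-F$ already appears in [Aragón Artacho and Vuong, 2020] for the boosted DCA.

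Several ingredients are borrowed. Lemma 1 below is classical. The monotonicity of the window maximum goes back to [Grippo *et al.*, 1986]. The subgradients used in Lemma 2 and the recurrence (6) are those of [Phan *et al.*, 2018]. Negative powers of the error are used in [Attouch and Bolte, 2009; Frankel *et al.*, 2015], and passing to the limit in their increments is the textbook Stolz–Cesàro device for iterations such as $s_{k+1}=\sin s_k$.

Section 2 contains the proofs, Section 3 gives the example, and Section 4 concludes.

## 2 ADCA for the Standard DC Program

We write $\partial$ for the convex subdifferential and use the convention $(+\infty)-(+\infty)=+\infty$. A point $x^*$ is *critical* for (1) if $\partial G(x^*)\cap\partial H(x^*)\ne\emptyset$. We assume throughout that

- $\inf F>-\infty$, so that $\operatorname{dom}G\subset\operatorname{dom}H$;
- $G-a\|\cdot\|^2$ and $H-b\|\cdot\|^2$ are convex for some $a,b\ge0$ with $\sigma:=a+b>0$.

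The original theorems require both $a$ and $b$ to be positive. Given an integer $q\geq 0$, put

$$\Gamma^k=\max\{F(x^t):\max(0,k-q)\le t\le k\}.$$

**Algorithm 1** (*ADCA*, [Phan *et al.*, 2018]). Start from $x^{-1}=x^0$ and $t_0=1$. For $k=0,1,\dots$:

1. Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, $\beta_k=(t_k-1)/t_{k+1}$ and $z^k=x^k+\beta_k(x^k-x^{k-1})$.
2. Set $v^k=z^k$ if $F(z^k)\le\Gamma^k$, and $v^k=x^k$ otherwise.
3. Choose $y^k\in\partial H(v^k)$ and $x^{k+1}\in\operatorname{argmin}_x\{G(x)-\langle y^k,x\rangle\}$.

**Remark 1.** We consider an infinite run of the algorithm. The proofs in this section use only the relations

$$F(v^k)\le\Gamma^k,\qquad y^k\in\partial H(v^k)\cap\partial G(x^{k+1}).\tag{2}$$

### 2.1 Convergence to Critical Points

Let $\phi(k)$ minimize $\|x^t-v^{t-1}\|$ over $t\in\{k+1,\dots,k+q+1\}$.

**Theorem 1.** *If a subsequence $\{x^{\phi(k_j)}\}$ converges to $x^*$ and $\{y^{\phi(k_j)-1}\}$ is bounded, then $x^*$ is critical for (1).*

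We need two standard facts, whose proofs we include.

**Lemma 1.** *(i) For all $k\ge0$, the value $F(x^{k+1})$ is finite and*

$$F(x^{k+1})+\sigma\|x^{k+1}-v^k\|^2\le F(v^k)\le\Gamma^k.\tag{3}$$

*(ii) Let $f$ be proper, lower semicontinuous and convex. If $p^j\in\partial f(u^j)$ and $(u^j,p^j)\to(u,p)$, then $p\in\partial f(u)$ and $f(u^j)\to f(u)$.*

*Proof.* (i) We have $x^{k+1}\in\operatorname{dom}G\subset\operatorname{dom}H$. With $d=x^{k+1}-v^k$, relation (2) gives

$$G(v^k)\ge G(x^{k+1})-\langle y^k,d\rangle+a\|d\|^2,\qquad H(x^{k+1})\ge H(v^k)+\langle y^k,d\rangle+b\|d\|^2.$$

Add these inequalities.

(ii) For every $z$, the subgradient inequality and lower semicontinuity give

$$f(z)-\langle p,z-u\rangle\ge\limsup f(u^j)\ge\liminf f(u^j)\ge f(u).$$

Thus $p\in\partial f(u)$, and $z=u$ gives $f(u^j)\to f(u)$. □

*Proof of Theorem 1.* By (3), $\{\Gamma^k\}$ is nonincreasing. It is finite for $k>q$ and bounded below, so it converges. For $k+1\le t\le k+q+1$, (3) also gives

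$$F(x^t)+\sigma\|x^{\phi(k)}-v^{\phi(k)-1}\|^2\le\Gamma^{t-1}\le\Gamma^k.$$

Taking the maximum over $t$, we get

$$\sigma\|x^{\phi(k)}-v^{\phi(k)-1}\|^2\le\Gamma^k-\Gamma^{k+q+1}\to0.$$

Hence $v^{\phi(k_j)-1}\to x^*$. By (2) and Lemma 1(ii), any limit point of the bounded sequence $\{y^{\phi(k_j)-1}\}$ lies in $\partial G(x^*)\cap\partial H(x^*)$. □

### 2.2 Convergence Rate

Suppose now that $q=0$ and that one of $G,H$ is differentiable with locally Lipschitz gradient. Call that component $S$, call the other $N$, and put $E=N-S$. Thus $E=F$ if $S=H$, and $E=-F$ if $S=G$.

Every element of $\partial N(x)-\nabla S(x)$ is a Fréchet subgradient of $E$ at $x$. The limiting subdifferential $\partial^LE$ therefore satisfies

$$\partial N(x)-\nabla S(x)\subset\partial^LE(x).\tag{4}$$

We call $\theta\in[0,1)$ an *exponent* of $E$ at $x^*$ if there are $C,\epsilon>0$ such that

$$|E(x)-E(x^*)|^\theta\le C\|\xi\|\tag{5}$$

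whenever $\|x-x^*\|<\epsilon$, $\;0<|E(x)-E(x^*)|<1$ and $\xi\in\partial^LE(x)$. The *Łojasiewicz property* means that $E$ has an exponent at every $x^*$ with $0\in\partial^LE(x^*)$.

By (3), $F(x^k)$ decreases to a finite limit $F^*$. Put $r_k=F(x^k)-F^*$, and let $\Omega$ be the set of limit points of $\{x^k\}$.

**Lemma 2.** *Let $x^{k+1}\to x^*$ along an infinite set $K$ of indices. Then $F(x^*)=F^*$ and $0\in\partial^LE(x^*)$. If moreover all $r_k$ are positive and $\theta$ is an exponent of $E$ at $x^*$, then $r_{k+1}^{2\theta}=O(r_k-r_{k+1})$ along $K$.*

*Proof.* By (2), we can label the two points $x^{k+1},v^k$ as $u^k,w^k$ in such a way that $y^k=\nabla S(w^k)\in\partial N(u^k)$. For either labelling, (3) gives

$$r_{k+1}\le F(u^k)-F^*\le r_k,\qquad\sigma\|w^k-u^k\|^2\le r_k-r_{k+1}\to0.$$

So along $K$ we have $u^k,w^k\to x^*$ and $y^k\to\nabla S(x^*)$. Lemma 1(ii), applied to $N$, gives $F(x^*)=\lim F(u^k)=F^*$ and $\nabla S(x^*)\in\partial N(x^*)$. By (4), $0\in\partial^LE(x^*)$.

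Also by (4), $\nabla S(w^k)-\nabla S(u^k)\in\partial^LE(u^k)$. Let $L$ be a Lipschitz constant of $\nabla S$ near $x^*$. Since $|E(u^k)-E(x^*)|=F(u^k)-F^*$, inequality (5) gives, for large $k\in K$,

$$r_{k+1}^{2\theta}\le(F(u^k)-F^*)^{2\theta}\le C^2L^2\|w^k-u^k\|^2\le\frac{C^2L^2}{\sigma}(r_k-r_{k+1}).\qquad\square$$

**Theorem 2.** *In the setting of this subsection, let $\{x^k\}$ be bounded and let $\theta$ be an exponent of $E$ at every point of $\Omega$.*

*(i) If $\theta=0$, then $F(x^k)=F^*$ for all large $k$.*

*(ii) If $0<\theta\le1/2$, then $r_{k+1}\le\rho\, r_k$ for some $\rho\in(0,1)$ and all large $k$.*

*(iii) If $1/2<\theta<1$, then $r_k\le\eta\,k^{-1/(2\theta-1)}$ for some $\eta>0$ and all large $k$.*

*Such a $\theta$ exists whenever $E$ has the Łojasiewicz property.*

*Proof.* If some $r_k$ vanishes, so do all later ones, and (i)–(iii) hold. Otherwise, choose a subsequence along which $(r_k-r_{k+1})/r_{k+1}^{2\theta}$ tends to its lower limit and $x^{k+1}$ converges. By Lemma 2, this lower limit is positive. Hence there is $c>0$ such that

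$$r_k\ge r_{k+1}+c\,r_{k+1}^{2\theta}\quad\text{for all large }k.\tag{6}$$

For $\theta=0$ this contradicts $r_k\to0$, which proves (i). For $\theta\le1/2$ it gives $r_k\ge(1+c)r_{k+1}$ once $r_{k+1}\le1$, which proves (ii).

For $\theta>1/2$, put $\gamma=2\theta-1$ and $s_k=r_{k+1}^\gamma$, so that $s_k\to0$. Then (6) reads $r_k\ge r_{k+1}(1+cs_k)$, and therefore

$$r_{k+1}^{-\gamma}-r_k^{-\gamma}\ \ge\ \frac{1-(1+cs_k)^{-\gamma}}{s_k}\ \longrightarrow\ c\gamma .$$

Summing gives $r_k^{-\gamma}\ge c\gamma k/2$ for large $k$, which proves (iii).

For the last assertion, let $\Omega_\theta$ be the set of points of $\Omega$ at which $\theta$ is an exponent. These sets grow with $\theta$. By Lemma 2 they cover $\Omega$, and they are open in $\Omega$ because $E$ is constant there. Since $\Omega$ is compact, one of them equals $\Omega$. □

**Remark 2.** Theorem 2 of [Phan *et al.*, 2018] is stated for a $\theta$ such that $|F(x)-F^*|^\theta\le C\|\xi\|$ for all $x$ near $\Omega$. There $\xi$ ranges over $\partial^LF(x)$ if $H$ is differentiable, and over $\partial^L(-F)(x)$ if $G$ is differentiable. These are inequalities (9) and (10) of that paper, and they coincide when both components are differentiable. Since $F=F^*$ on $\Omega$, every such $\theta$ is an exponent of $E$ at each point of $\Omega$. We thus recover the original rates for the original $\theta$, without assuming that $F$ is lower semicontinuous or that $\{y^k\}$ is bounded.

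**Remark 3.** The rates extend to $q>0$ by looking at the iterates that attain the window maximum, an idea used in [Qian and Pan, 2022]. Let $m_j$ be an index attaining the maximum that defines $\Gamma^{j(q+1)}$. Then $m_{j+1}-1\ge j(q+1)$, so

$$F(v^{m_{j+1}-1})\le\Gamma^{j(q+1)}=F(x^{m_j}).$$

Hence the triples $(x^{m_j},v^{m_{j+1}-1},y^{m_{j+1}-1})$ satisfy (2) with $q=0$. Under the remaining hypotheses of Theorem 2, its conclusions hold for the sequence $\{\Gamma^{j(q+1)}\}_j$.

## 3 ADCA with a Nonsmooth Second Component

This section is not needed for the proofs above. It shows that, when $S=G$, the Łojasiewicz property of $F$ cannot replace that of $E=-F$, contrary to Lemma 2(iii) of [Phan *et al.*, 2018].

**Proposition 1.** *There are finite, strongly convex functions $G,H$ on $\mathbb R$, with $G$ quadratic, such that $F$ has the Łojasiewicz property with exponent $1/2$, and some run of ADCA with $q=0$ has bounded $\{x^k\}$ and $\{y^k\}$ but satisfies $r_k\ge1/k$ infinitely often.*

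Each of the conclusions (i)–(iii) implies $r_k=o(1/k)$, so none of them holds for this run.

*Proof.* Let $A=\{0\}\cup\{9^j:j\in\mathbb Z\}$ and

$$G(x)=\tfrac32x^2,\qquad H(x)=\tfrac12x^2+\sup_{p\in A}(2px-p^2),$$

so that $F(x)=\operatorname{dist}(x,A)^2$. At the midpoints $5\cdot9^j$, the function $F$ has a concave kink and no Fréchet subgradient. Elsewhere it is differentiable with $|F'|=2\sqrt F$. By continuity, $|\xi|=2\sqrt{F(x)}$ for all $\xi\in\partial^LF(x)$. This gives the Łojasiewicz property with exponent $1/2$.

Let $u$ be an integer power of $9$. We have $x^{k+1}=y^k/3$ and $\partial H(45u)=[63u,207u]$. So when $v^k$ is the midpoint $45u$, we may choose $x^{k+1}$ anywhere in $[21u,69u]$. In particular, $x^{k+1}=v^k$ is allowed at every midpoint.

Suppose that $x^{k-1}=x^k=45u$. The run can then stay at this point as long as we wish. Since $t_k+\frac12\le t_{k+1}\le t_k+1$, we have $\beta_k<1$ and $\beta_k\to1$. Wait until $k\ge1/F(45u)$ and $\beta_{k+1},\beta_{k+2}\ge3/4$, and continue as follows.

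1. Take $x^{k+1}=45u-40u/(1+\beta_{k+1})\in[22u,25u]$.
2. Then $z^{k+1}=5u$. It is accepted, because $F(5u)=(4u)^2<(13u)^2\le F(x^{k+1})$. Take $x^{k+2}=5u$.
3. Then $z^{k+2}\le5u-\frac34\cdot17u<-7u$. It is rejected, because $F(z^{k+2})>(7u)^2>F(5u)$. Take $x^{k+3}=5u$.

We are back in the initial situation with $u/9$ in place of $u$. Start from $x^0=45$ and repeat. Then $x^k\to0$, $y^k\to0$ and $F^*=0$, while $F(x^k)\ge1/k$ at the end of every wait. □

## 4 Conclusion

Both convergence theorems for *ADCA* follow from the descent inequality and the closedness of the convex subdifferential, together with the Łojasiewicz inequality for the rates. That inequality is applied at a single point, the limit of a subsequence on which the normalized decrease is asymptotically smallest. It must be imposed on $F$ when $H$ is the smooth component and on $-F$ when $G$ is. Since the proofs use only (2), they apply to any rule for choosing linearization points that pass the acceptance test.
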